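\documentclass{article}
\usepackage[a4paper, total={6.5in, 9.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lin}[1]{\left\langle #1\right\rangle}

\title{Exact Invariant Distributions for Gradient Descent\\ with Zero-Mean Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent with step size $\delta$ and zero-mean noise has an invariant distribution close to that of a diffusion, and to leading order only the covariance of the noise matters. We ask whether the remaining freedom in the noise can remove the error entirely. For noise that does not depend on the position, the smallest possible $W_2$ error is of order exactly $\delta$, unless the potential is quadratic. For noise that may depend on the position, the error can be zero. This holds for every $L$-smooth potential and every $\delta\le 2/L$, and the range is sharp. For strongly convex potentials, the resulting chain contracts the $\chi^2$ divergence at precisely the rate of noiseless gradient descent, in every dimension, which is optimal. The same construction gives a bound on the bias of the unadjusted Langevin algorithm that is an equality for isotropic Gaussian targets.
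\end{abstract}

\section{Introduction}

Stochastic gradient descent and the unadjusted Langevin algorithm have a common feature: given the current point, the expected next point is one step of gradient descent. Both have the form
\begin{equation}\label{e:chain}
x_{k+1}=x_k-\delta\nabla U(x_k)+\sqrt{2\delta}\,T_{\eta_k}(x_k),\qquad \E_\eta T_\eta(x)=0 .
\end{equation}
Cheng, Bartlett and Jordan \cite{CBJ} proved a quantitative central limit theorem for such chains. Under regularity assumptions, the invariant distribution $\hat p$ of \eqref{e:chain} is within $\tilde O(\sqrt\delta)$ in $W_2$ of the invariant distribution $p^*$ of
\begin{equation}\label{e:sde}
dx(t)=-\nabla U(x(t))\,dt+\sqrt2\,\sigma_{x(t)}\,dB_t ,
\end{equation}
where $\sigma_x^2$ is the covariance of $T_\eta(x)$. When $\sigma_x=I$, the limit is $p^*\propto e^{-U}$.

The classical central limit theorem has a case with no error at all, that of Gaussian summands. We ask what plays this role for \eqref{e:chain}. \emph{At a fixed step size, is there a zero-mean noise for which $p^*$ is exactly invariant?} The standard ways to remove bias, such as a Metropolis correction, change the expected step. The question is whether bias is a necessary consequence of following the gradient on average.

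\begin{theorem}[Informal]
Let $p^*\propto e^{-U}$, where $mI\preceq\nabla^2U\preceq LI$ and $m>0$.
\begin{enumerate}
\item If $U$ is not quadratic, the smallest value of $W_2(\hat p,p^*)$ over all position-independent noises is of order exactly $\delta$.
\item For every $\delta<2/L$, there is a position-dependent noise, within $O(\delta)$ of a standard Gaussian, that leaves $p^*$ invariant. The distribution $p_k$ of $x_k$ then satisfies
\[
\chi^2(p_k\|p^*)\le \max\{|1-m\delta|,|1-L\delta|\}^{2k}\,\chi^2(p_0\|p^*).
\]
Neither the threshold $2/L$ nor the rate can be improved.
\end{enumerate}
\end{theorem}

With this noise, $O\big(\frac Lm\log\frac d\epsilon\big)$ steps give accuracy $\epsilon$ in $W_2$, ignoring the dependence on $m$ and $L$ inside the logarithm. For a general noise, the bounds of \cite{CBJ} are polynomial in $d$ and $1/\epsilon$. We count steps of \eqref{e:chain} here, and we do not claim that our noise is cheap to sample. It does have a use for a practical algorithm: coupling it with Gaussian noise gives a bound on the bias of the Langevin algorithm with the best possible constant.

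\section{Related Work}

The diffusion approximation of \cite{CBJ} was extended to nonconvex potentials in \cite{CYBJ}, and Bonis \cite{Bonis} studied related questions by Stein's method. These papers take the noise as given and bound the resulting error. For standard Gaussian noise, Durmus and Moulines \cite{DM} proved a $W_2$ bias of order $\delta$ when the Hessian is Lipschitz. Pedrotti and Whalley \cite{PW} recently obtained this order for $\delta\le1/L$ without the Lipschitz assumption, so the order in our Theorem~\ref{t:gauss} is due to them. Our bound adds the sharp constant and the full range $\delta<2/L$, and it depends on the Hessian through an average. For a fixed noise, the leading bias term can be found from expansions of Talay--Tubaro type \cite{TT}. Our lower bound covers all noise distributions, including those that change with $\delta$ and make rare large jumps.

The closest positive results concern chains with a different expected step. The proximal sampler \cite{LST} is unbiased, and Chen, Chewi, Salim and Wibisono \cite{CCSW} showed that it converges at the rate of the proximal point method. Theorem~\ref{t:rate} is a counterpart for the explicit gradient step. Wibisono \cite{Wib} observed that a gradient step followed by a Wasserstein proximal step for the entropy is unbiased. That second step depends on the current distribution, so it is not of the form \eqref{e:chain}.

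Our tools are classical. By Strassen's theorem \cite{Str}, the existence question is one about convex order. We use an interpolation with integration by parts, as in Slepian-type comparisons \cite{NPV}. Interpolations with Brownian bridge variance appear in \cite{ABV}, and the passage from marginals to a diffusion goes back to Gy\"ongy \cite{Gyo}. Our entropy estimate follows the argument of Bobkov, Gentil and Ledoux \cite{BGL}. We are not aware of earlier work on the question itself.

\section{Definitions and Assumptions}

A \emph{noise} is a measurable map $(\eta,x)\mapsto T_\eta(x)\in\R^d$, together with a distribution for $\eta$, such that each $T_\eta(x)$ has mean zero and finite variance. It may depend on $U$ and $\delta$. The $\eta_k$ in \eqref{e:chain} are iid. We write $\Phi_\delta(q)$ for the distribution of $x_1$ when $x_0\sim q$. A noise is \emph{homogeneous} if it does not depend on $x$, and \emph{exact} if $\Phi_\delta(p^*)=p^*$.

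Except where another $\sigma$ is specified, we take $\sigma_x=I$ in \eqref{e:sde}, so $p^*\propto e^{-U}$. The following assumption holds throughout, and allows nonconvex potentials.

\begin{assumption}\label{a:smooth}
$U\in C^2(\R^d)$, and there are constants $L>0$ and $m\ge -L$ such that
\[
1.\ \nabla U(0)=0,\qquad 2.\ mI\preceq\nabla^2U(x)\preceq LI\ \text{ for all }x,\qquad 3.\ \int(1+\|x\|^2)e^{-U(x)}dx<\infty .
\]
\end{assumption}

For results about convergence and bias, we add the following.

\begin{assumption}\label{a:convex}
$m>0$ and $0<\delta<2/L$.
\end{assumption}

Define the gradient step and a bound on its Lipschitz constant by
\[
G(x):=x-\delta\nabla U(x),\qquad \rho:=\max\{|1-m\delta|,|1-L\delta|\}.
\]
Under Assumption~\ref{a:convex} we have $\rho<1$. For a homogeneous noise, $\Phi_\delta$ is then a $W_2$ contraction, and $\hat p$ denotes its unique fixed point with finite variance.

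\subsection{Basic Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\lin{A,B}=\tr(AB)$ for symmetric matrices. Matrix square roots are positive semidefinite. We set $\chi^2(q\|p)=\Var_p(dq/dp)$ and $\Ent(F)=\E F\log F-\E F\log\E F$.

The variables $X\sim p^*$ and $Z\sim N(0,I)$ are always independent, and
\[
H:=\nabla^2U(X),\qquad \bar H:=\E H,\qquad \Sigma:=\big(I-\tfrac\delta2H\big)^{1/2}\quad(\delta\le2/L).
\]
For $C^1$ vector fields $\phi$ such that $\phi$ and $\nabla\phi$ grow at most linearly, integration by parts gives
\begin{equation}\label{e:ibp}
\E\lin{\nabla U(X),\phi(X)}=\E\tr\nabla\phi(X).
\end{equation}

\section{Main Results and Discussion}

We first determine how well a homogeneous noise can do, and then allow the noise to depend on the position.

\subsection{Homogeneous Noise}

Our first result concerns Gaussian noise with an arbitrary covariance.

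\begin{theorem}\label{t:gauss}
Let Assumption~\ref{a:convex} hold, and let $T_\eta\sim N(0,S^2)$ with $S\succeq0$. For every $q$ with finite variance,
\begin{equation}\label{e:onestep}
W_2^2(\Phi_\delta(q),p^*)\le\rho^2\,W_2^2(q,p^*)+2\delta\,\E\|S-\Sigma\|_F^2 .
\end{equation}
Consequently,
\begin{equation}\label{e:bias}
W_2^2(\hat p,p^*)\le\frac{2\delta}{1-\rho^2}\,\E\|S-\Sigma\|_F^2 .
\end{equation}
When $m=L$, \eqref{e:bias} is an equality for every $S$ and every $\delta<2/L$.
\end{theorem}

If $U$ is quadratic, then $\Sigma$ is constant and the choice $S=\Sigma$ is exact. For any other potential, no homogeneous noise improves on the order achieved by a Gaussian.

\begin{theorem}\label{t:lower}
Let $m>0$, and let $b(\delta)$ be the infimum of $W_2(\hat p,p^*)$ over all homogeneous noises. If $U$ is not quadratic, then
\[
0<\liminf_{\delta\to0}\frac{b(\delta)}\delta\le\limsup_{\delta\to0}\frac{b(\delta)}\delta\le\frac{\big(\E\|H-\bar H\|_F^2\big)^{1/2}}{4\sqrt m}.
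\]
\end{theorem}

\subsubsection{Relation to the Langevin Algorithm}

The unadjusted Langevin algorithm is the case $S=I$. Suppose $\delta\le1/L$. Then $2\delta/(1-\rho^2)\le2/m$. Also $1-\sqrt{1-a}\le(2-\sqrt2)a$ for $a\in[0,\frac12]$. So \eqref{e:bias} gives
\[
W_2(\hat p,p^*)\le(\sqrt2-1)\,\delta\,\sqrt{\E\|H\|_F^2/m}\le(\sqrt2-1)\,\delta L\sqrt{d/m}.
\]
Both inequalities are equalities when $m=L=1/\delta$. No third derivative of $U$ is needed.

\subsection{Inhomogeneous Noise}

\subsubsection{A motivating example}

Suppose that $X=W+\sqrt{\delta/2}\,Z'$, where $Z'$ is standard Gaussian and independent of $W$. Given $X=x$, draw $W$ from its conditional distribution and move to $2W-x$. The new point is $W-\sqrt{\delta/2}\,Z'$, so it has distribution $p^*$. By Tweedie's formula \cite{Efr}, $\E[W\mid X=x]=x-\frac\delta2\nabla U(x)$, so the expected new point is $G(x)$. This is an exact noise.

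Such Gaussian mixtures satisfy $\nabla^2U\preceq\frac2\delta I$, but they are very special. For instance, they are real analytic. Our main theorem shows that the mixture structure is unnecessary.

\begin{theorem}\label{t:exact}
For every $0<\delta\le2/L$ there is an exact noise such that, for all $x,u\in\R^d$,
\begin{enumerate}
\item $(1-\frac{\delta L}2)I\preceq\E\,T_\eta(x)T_\eta(x)^T\preceq(1-\frac{\delta m}2)I$,
\item $\E\exp\lin{u,T_\eta(x)}\le\exp\big((1-\frac{\delta m}2)\|u\|^2/2\big)$,
\item $W_2\big(T_\eta(x),N(0,I)\big)\le\delta L\sqrt d/2$.
\end{enumerate}
\end{theorem}

By Jensen's inequality, it follows that $\E f(X-\delta\nabla U(X))\le\E f(X)$ for every convex $f$ and every $\delta\le2/L$, whether or not $U$ is convex.

\begin{theorem}\label{t:rate}
Under Assumption~\ref{a:convex}, the noise constructed for Theorem~\ref{t:exact} satisfies, for every $q$,
\begin{align}
\chi^2(\Phi_\delta(q)\|p^*)&\le\rho^2\,\chi^2(q\|p^*),\label{e:chi}\\
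\KL(\Phi_\delta(q)\|p^*)&\le\big(1-m\delta(2-\delta L)\big)\KL(q\|p^*).\label{e:kl}
\end{align}
If $U$ is quadratic with extreme Hessian eigenvalues $m$ and $L$, then no exact noise satisfies \eqref{e:chi} with a smaller constant, and no exact noise exists at any step size above $2/L$.
\end{theorem}

Let $\kappa=L/m$. The step $\delta=2/(L+m)$ gives $\rho=(\kappa-1)/(\kappa+1)$, the optimal rate of gradient descent with a constant step. For a bound in $W_2$, take $\delta=1/L$ and $p_0=N(0,I/L)$. Then $p_0/p^*\le\kappa^{d/2}$, so \eqref{e:kl} and Talagrand's inequality $W_2^2\le\frac2m\KL$ \cite{BGLbook} give
\[
W_2^2(p_k,p^*)\le\frac{d\log\kappa}{m}\Big(1-\frac1\kappa\Big)^k .
\]

\begin{remark}
These results do not conflict with the lower bounds for the classical central limit theorem discussed in \cite{CBJ}, which concern the worst noise. We also make no claim that our noise satisfies the smoothness assumptions of \cite{CBJ}. Under Assumption~\ref{a:convex}, an exact noise cannot be uniformly bounded, since the invariant distribution would then have compact support.
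\end{remark}

\subsubsection{Other diffusion matrices}

Exact noises also exist for reversible diffusions with a nondegenerate, position-dependent $\sigma$. Condition \eqref{e:db} below is the weak form of detailed balance for \eqref{e:sde}.

\begin{theorem}\label{t:general}
Suppose that $\alpha I\preceq\sigma_x^2\preceq(\alpha+\beta)I$ for all $x$, where $\alpha>0$. Let $X\sim p^*$ have finite variance and satisfy
\begin{equation}\label{e:db}
\E\lin{\nabla U(X),\phi(X)}=\E\tr\big(\nabla\phi(X)\,\sigma_X^2\big)
\end{equation}
for all $C^1$ vector fields with $\phi$ and $\nabla\phi$ bounded. Then an exact noise for $p^*$ exists whenever
\[
\frac{\delta L}2+\frac{\beta}{\alpha}\cdot\frac{\delta^2L^2}{12}\le1 .
\]
\end{theorem}

Some condition on the diffusion is necessary. Take $d=2$, $U(x)=x_1^2+x_1x_2+x_2^2$ and $\sigma=\operatorname{diag}(1,0)$. Then $p^*$ is a nondegenerate Gaussian, so $\E(\partial_2U(X))^2>0$, while $[\sigma^2]_{22}=0$. By Lemma~\ref{l:cov} below, there is no exact noise at any step size.

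\section{Proof of Main Theorems}

The proofs rest on one interpolation between $X$ and $G(X)$. Let $\delta\le2/L$. For $t\in[0,\delta]$, define
\begin{equation}\label{e:Y}
Y_t:=X-t\nabla U(X)+\sqrt{\tau_t}\,Z,\qquad \tau_t:=2t(1-t/\delta),
\end{equation}
and let $\mu_t$ be the distribution of $Y_t$. Thus $Y_0=X$ and $Y_\delta=G(X)$. For $0<t<\delta$, define
\begin{equation}\label{e:A}
\Sigma_t(y):=\E\big[\Sigma^2\mid Y_t=y\big]^{1/2},\qquad
A_t(y):=\frac{2t}\delta\,\Sigma_t(y)^2=t\,\E\Big[\frac2\delta I-H\;\Big|\;Y_t=y\Big].
\end{equation}
The conditional expectations are given by Bayes' formula with a Gaussian kernel. By Assumption~\ref{a:smooth},
\begin{equation}\label{e:Sigmabound}
0\preceq(1-\tfrac{\delta L}2)I\preceq\Sigma_t(y)^2\preceq(1-\tfrac{\delta m}2)I .
\end{equation}
The following lemma says that a martingale runs through this interpolation backwards, and so undoes the gradient step in distribution. We prove it in Section~\ref{s:inhom}.

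\begin{lemma}\label{l:mart}
There is a weak solution $(M,B)$ of
\[
dM_s=\sqrt{2A_{\delta-s}(M_s)}\,dB_s,\qquad 0\le s\le\delta,
\]
such that $M_s\sim\mu_{\delta-s}$ for every $s$. In particular, $M_0$ is distributed as $G(X)$ and $M_\delta\sim p^*$.
\end{lemma}

Let $w_s:=\sqrt{2(\delta-s)}/\delta$, so that $\int_0^\delta w_s^2\,ds=1$. We define
\begin{equation}\label{e:T}
T:=\frac{M_\delta-M_0}{\sqrt{2\delta}}=\int_0^\delta w_s\,\Sigma_{\delta-s}(M_s)\,dB_s,\qquad
\zeta:=\int_0^\delta w_s\,dB_s .
\end{equation}
Then $\E[T\mid M_0]=0$, and $\zeta\sim N(0,I)$ is independent of $M_0$.

\subsection{Proof of Results for Homogeneous Noise}

\begin{proof}[Proof of Theorem~\ref{t:gauss}]
Let $(x,X)$ be an optimal coupling of $q$ and $p^*$. Given this pair, draw $(M,B)$ from its conditional distribution given $M_0=G(X)$. Then $\zeta$ is independent of $(x,X)$, so
\[
G(x)+\sqrt{2\delta}\,S\zeta\sim\Phi_\delta(q),\qquad G(X)+\sqrt{2\delta}\,T=M_\delta\sim p^* .
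\]
The vector $S\zeta-T$ has mean zero given $(x,X)$. Hence the cross term vanishes, and It\^o's isometry gives
\[
W_2^2(\Phi_\delta(q),p^*)\le\E\|G(x)-G(X)\|^2+2\delta\int_0^\delta w_{\delta-t}^2\,\E\|S-\Sigma_t(Y_t)\|_F^2\,dt .
\]
The first term is at most $\rho^2W_2^2(q,p^*)$. For the second, note that $\E[\Sigma\mid Y_t]^2\preceq\E[\Sigma^2\mid Y_t]$. The square root is operator monotone, so $\E[\Sigma\mid Y_t]\preceq\Sigma_t(Y_t)$. Since $S\succeq0$,
\[
\E\|S-\Sigma_t(Y_t)\|_F^2=\tr S^2+\E\tr\Sigma^2-2\,\E\lin{S,\Sigma_t(Y_t)}\le\E\|S-\Sigma\|_F^2 .
\]
This proves \eqref{e:onestep}, and taking $q=\hat p$ gives \eqref{e:bias}.

If $m=L$, then $\Sigma$ is a constant multiple of $I$. With $v=2\delta/(1-\rho^2)$ we have $\hat p=N(0,vS^2)$ and $p^*=N(0,v\Sigma^2)$. The covariances commute, so $W_2^2(\hat p,p^*)=v\|S-\Sigma\|_F^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
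For the upper bound, take $S=(I-\frac\delta2\bar H)^{1/2}$ in \eqref{e:bias}. Then $S-\Sigma=\frac\delta4(H-\bar H)+O(\delta^2)$ uniformly, and $2\delta/(1-\rho^2)\to1/m$.

For the lower bound, suppose that along some sequence $\delta\to0$ there are homogeneous noises with $W_2(\hat p,p^*)=o(\delta)$. We show that $U$ is quadratic. Fix a unit vector $e$, and define
\[
\varphi(s):=\E e^{is\lin{e,X}},\qquad R(z):=\frac{\E\big[\lin{e,He}\,e^{z\lin{e,X}}\big]}{\E\,e^{z\lin{e,X}}},\qquad \Lambda(z):=-z^2R(z).
\]
Since $p^*$ has Gaussian tails, $R$ is a ratio of entire functions. It is analytic in a neighborhood of the real axis, and $m\le R\le L$ on that axis. Choose $s_0>0$ so that $|\E e^{z\lin{e,X}}|\ge\frac12$ for all complex $|z|\le s_0$. The estimates below are uniform in $s\in[-s_0,s_0]$.

\emph{Step 1: the characteristic function of the noise.} Let $\hat\varphi$ be the analogue of $\varphi$ under $\hat p$. Let $\psi$ be the characteristic function of $\sqrt{2\delta}\lin{e,T_\eta}$, and put
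\[
k_s(x):=e^{is\lin{e,G(x)}}-e^{is\lin{e,x}}=e^{is\lin{e,x}}\big(e^{-is\delta\,\partial_eU(x)}-1\big).
\]
Invariance of $\hat p$ says that $\hat\varphi=\psi\cdot(\hat\varphi+\int k_s\,d\hat p)$. We have $\|\nabla k_s(x)\|\le C\delta(1+\|x\|)$. An optimal coupling and the Cauchy--Schwarz inequality therefore give
\[
\int k_s\,d\hat p=\E k_s(X)+o(\delta^2),\qquad \hat\varphi=\varphi+o(\delta).
\]
By \eqref{e:ibp},
\[
\E\big[e^{is\lin{e,X}}\partial_eU(X)\big]=is\,\varphi(s),\qquad
\E\big[e^{is\lin{e,X}}(\partial_eU(X))^2\big]=\big(R(is)-s^2\big)\varphi(s).
\]
Expanding $k_s$ to second order in $\delta$, we get
\[
\frac{\E k_s(X)}{\varphi(s)}=\delta s^2+\frac{\delta^2}2s^4-\frac{\delta^2}2\Lambda(is)+O(\delta^3).
\]
Since $1/\psi=1+\E k_s(X)/\varphi+o(\delta^2)$, it follows that
\begin{equation}\label{e:psi}
\psi(s)=1-\delta s^2+\frac{\delta^2}2s^4+\frac{\delta^2}2\Lambda(is)+o(\delta^2).
\end{equation}

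\emph{Step 2: $R$ is constant.} The function $2\delta^{-2}\psi$ is the Fourier transform of a positive measure. By \eqref{e:psi} and Lemma~\ref{l:fourier} in Appendix~\ref{s:aux}, $\Lambda^{(6)}\ge0$ on $\R$. So $\Lambda$ lies above its Taylor polynomial of degree five at any real point $u_0$. Since $\Lambda\le0$, that polynomial is bounded above, which forces $\Lambda^{(5)}(u_0)=0$. Thus $\Lambda$ is a polynomial. It vanishes to second order at $0$, so $R$ is also a polynomial. As $R$ is bounded on $\R$, we have $R\equiv R(0)=\lin{e,\bar He}$.

\emph{Step 3: $H$ is constant.} Since $e$ was arbitrary, Step 2 gives
\[
\E\big[e^{i\lin{u,X}}\,u^T(H-\bar H)u\big]=0\qquad\text{for all }u\in\R^d .
\]
By Fourier inversion, $\E\lin{H-\bar H,\nabla^2f(X)}=0$ for all $f\in C_c^\infty$. By mollification and a cutoff, the same holds for every $C^2$ function with bounded Hessian. Taking $f(x)=U(x)-\frac12x^T\bar Hx$ gives $\E\|H-\bar H\|_F^2=0$, so $U$ is quadratic.
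\end{proof}

\subsection{Proof of Results for Inhomogeneous Noise}\label{s:inhom}

\begin{proof}[Proof of Theorem~\ref{t:exact}]
Let $T_\eta(x)$ have the conditional distribution of $T$ in \eqref{e:T}, given $M_0=G(x)$. Like any Markov kernel on $\R^d$, this one can be realized measurably with $\eta$ uniform on $[0,1]$. If $x_0\sim p^*$, then $G(x_0)\sim\mu_\delta$. Hence $x_1$ is distributed as $M_\delta$, and the noise is exact by Lemma~\ref{l:mart}.

We now work conditionally on $M_0$. The mean of $T$ is zero. Claim 1 follows from It\^o's isometry and \eqref{e:Sigmabound}. The stochastic integral $\lin{u,T}$ has quadratic variation at most $(1-\frac{\delta m}2)\|u\|^2$, so its exponential supermartingale gives Claim 2. Since $|\sqrt{1-a}-1|\le|a|$ for $a\le1$, \eqref{e:Sigmabound} gives $\|\Sigma_t-I\|_F\le\delta L\sqrt d/2$. Coupling $T$ with $\zeta$ proves Claim 3.

These statements hold for $p^*$-almost every $x$. On the remaining null set we use the noise $N(0,I-\frac\delta2\nabla^2U(x))$, which satisfies the same bounds.
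\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:mart}]
Let $f\in C_c^\infty$ and $0<t<\delta$. We differentiate, then use \eqref{e:ibp} in $X$ and Gaussian integration by parts in $Z$:
\begin{align}
\frac d{dt}\E f(Y_t)
&=-\E\lin{\nabla f(Y_t),\nabla U(X)}+\frac{\tau_t'}{2\sqrt{\tau_t}}\,\E\lin{\nabla f(Y_t),Z}\notag\\
&=-\E\lin{\nabla^2f(Y_t),\,I-tH-\tfrac12\tau_t'I}\label{e:fp}\\
&=-\E\lin{\nabla^2f(Y_t),\,A_t(Y_t)}.\notag
\end{align}
The last line uses $\frac12\tau_t'=1-2t/\delta$ and conditions on $Y_t$.

We now apply the superposition principle (\cite[Theorem 2.6]{Fig}, \cite[Theorem 2.5]{Tre}) in the following form. Let $a_s(y)$ be bounded, Borel and positive semidefinite. Let $(\nu_s)_{s\in[0,\delta]}$ be a weakly continuous curve of probability measures with
\[
\int f\,d\nu_s=\int f\,d\nu_0+\int_0^s\!\!\int\lin{a_r,\nabla^2f}d\nu_r\,dr\qquad\text{for all }f\in C_c^\infty .
\]
Then $dM_s=\sqrt{2a_s(M_s)}\,dB_s$ has a weak solution with $M_s\sim\nu_s$ for all $s$.

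By \eqref{e:Sigmabound} and \eqref{e:fp}, these hypotheses hold for $\nu_s=\mu_{\delta-s}$ and $a_s=A_{\delta-s}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rate}]
Define
\begin{equation}\label{e:cl}
c^2:=\frac{\delta^2}{1-\rho^2},\qquad \ell_t:=1-m\Big(\frac2\delta-L\Big)t^2 .
\end{equation}
We have $c\ge\delta$ and $\ell_\delta=1-m\delta(2-\delta L)\ge1-m/L\ge0$. So $c^2-t^2$ and $\ell_t$ are positive for $0\le t<\delta$.

Let $K$ be the Markov operator of the chain. Fix $g\in C_c^\infty$ and $\varepsilon\in(0,\delta)$, and put
\[
K_\varepsilon g(x):=\E[g(M_{\delta-\varepsilon})\mid M_0=G(x)].
\]
As $\varepsilon\to0$, $K_\varepsilon g\to Kg$ boundedly and $p^*$-almost everywhere.

On $[\varepsilon,\delta)\times\R^d$, the matrix $A_t(y)$ is smooth, bounded and uniformly elliptic. Hence
\[
\partial_tg_t=\lin{A_t,\nabla^2g_t},\qquad g_\varepsilon=g,
\]
has a bounded classical solution. (Solve on large balls with zero boundary values, and pass to a limit using the maximum principle and local Schauder estimates.) By It\^o's formula, $N_s:=g_{\delta-s}(M_s)$ is a bounded martingale on $(0,\delta-\varepsilon]$, with
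\begin{equation}\label{e:qv}
d[N]_s=2\,\big(\nabla g_t^TA_t\nabla g_t\big)(M_s)\,ds,\qquad t=\delta-s .
\end{equation}
In particular, $K_\varepsilon g(X)$ is distributed as $\E[N_{\delta-t}\mid M_0]$. By Jensen's inequality, for every convex $\theta:\R\to\R$,
\begin{equation}\label{e:jensen}
\E\,\theta(K_\varepsilon g(X))\le\E\,\theta(g_t(Y_t)),\qquad \varepsilon\le t<\delta .
\end{equation}
Below, $g_t$ and $A_t$ are evaluated at $Y_t$. By It\^o's formula and \eqref{e:qv}, the functions $V$ and $J$ defined next are locally absolutely continuous, with the stated derivatives for almost every $t$.

\emph{Proof of \eqref{e:chi}.} Let $V(t):=\Var(g_t)$. By \eqref{e:qv} and Lemma~\ref{l:fi}.1 below,
\[
V'(t)=-2\,\E\big[\nabla g_t^TA_t\nabla g_t\big]\le-\frac{2t}{c^2-t^2}\,V(t).
\]
So $V(t)/(c^2-t^2)$ is nonincreasing. Together with \eqref{e:jensen}, this gives
\[
\Var\big(K_\varepsilon g(X)\big)\le\frac{c^2-t^2}{c^2-\varepsilon^2}\,\Var\big(g(Y_\varepsilon)\big).
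\]
Let $t\to\delta$ and $\varepsilon\to0$. The factor tends to $1-\delta^2/c^2=\rho^2$. By density, $K$ has norm at most $\rho$ on the mean-zero subspace of $L^2(p^*)$, and so does its adjoint $K^*$. The operator $K^*$ maps $dq/dp^*-1$ to $d\Phi_\delta(q)/dp^*-1$, which proves \eqref{e:chi}.

\emph{Proof of \eqref{e:kl}.} Let $J(t):=\E e^{g_t/\ell_t}$ and $F(t):=\ell_t\log J(t)$. Then
\[
J'(t)=-\frac{\ell_t'}{\ell_t^2}\,\E\big[g_te^{g_t/\ell_t}\big]-\frac1{\ell_t^2}\,\E\big[e^{g_t/\ell_t}\nabla g_t^TA_t\nabla g_t\big],
\]
and therefore
\[
J(t)F'(t)=-\ell_t'\,\Ent\big(e^{g_t/\ell_t}\big)-\frac1{\ell_t}\,\E\big[e^{g_t/\ell_t}\nabla g_t^TA_t\nabla g_t\big].
\]
We have $-\ell_t'=2mt(\frac2\delta-L)$ and $A_t\succeq t(\frac2\delta-L)I$. Lemma~\ref{l:fi}.2 with $f=g_t/\ell_t$ then gives $F'\le0$.

Suppose that $\KL(q\|p^*)<\infty$. By the Donsker--Varadhan formula and \eqref{e:jensen},
\[
\int K_\varepsilon g\,dq\le\ell_t\KL(q\|p^*)+F(t)\le\ell_t\KL(q\|p^*)+F(\varepsilon).
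\]
Letting $t\to\delta$ and $\varepsilon\to0$ gives
\[
\int g\,d\Phi_\delta(q)-\log\E e^{g(X)}\le\ell_\delta\KL(q\|p^*).
\]
The supremum of the left side over $g\in C_c^\infty$ is $\KL(\Phi_\delta(q)\|p^*)$.

\emph{Optimality.} Let $U$ be quadratic, and let $v$ be an eigenvector of its Hessian with eigenvalue $\lambda\in\{m,L\}$. For any exact noise, $K\lin{v,\cdot}=(1-\delta\lambda)\lin{v,\cdot}$. So $K$ and $K^*$ have norm at least $\rho$ on the mean-zero subspace. Bounded functions $f$ are dense in that subspace, and $(1+af)p^*$ is a probability density for small $a$. Hence the constant in \eqref{e:chi} is at least $\rho^2$. Finally, Lemma~\ref{l:cov} shows that an exact noise requires $\delta\bar H\preceq2I$, that is, $\delta\le2/L$.
\end{proof}

The next lemma explains the choice of $\tau_t$. With this choice, the Brascamp--Lieb weight of $Y_t$ is controlled by the diffusion matrix $A_t$.

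\begin{lemma}\label{l:fi}
Let Assumption~\ref{a:convex} hold, let $0<t<\delta$, and let $c$ and $\ell_t$ be as in \eqref{e:cl}. For every bounded $f\in C^1$, with all functions evaluated at $Y_t$,
\[
1.\ \Var(f)\le\frac{c^2-t^2}t\,\E\big[\nabla f^TA_t\nabla f\big],\qquad
2.\ \Ent(e^f)\le\frac{\ell_t}{2m}\,\E\big[e^f\|\nabla f\|^2\big].
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:fi}]
As a function of $(X,Z)$, $f(Y_t)$ has gradients $(I-tH)\nabla f$ in $X$ and $\sqrt{\tau_t}\,\nabla f$ in $Z$.

1. The Brascamp--Lieb inequality \cite{BL} states that $\Var(F)\le\E[\nabla F^T(\nabla^2W)^{-1}\nabla F]$ under a density proportional to $e^{-W}$ with $\nabla^2W\succ0$. We apply it to $W(x,z)=U(x)+\|z\|^2/2$. Writing $D:=\frac2\delta I-H$, we get
\[
\Var(f)\le\E\big[\nabla f^T\big((I-tH)^2H^{-1}+\tau_tI\big)\nabla f\big]=\E\big[\nabla f^T\big(H^{-1}-t^2D\big)\nabla f\big].
\]
The matrices $H$ and $D$ commute, and $\delta^2HD=I-(I-\delta H)^2\succeq(1-\rho^2)I$. So $H^{-1}\preceq c^2D$. The claim follows because $\E[D\mid Y_t]=A_t(Y_t)/t$.

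2. The Bakry--\'Emery criterion and tensorization \cite{BGLbook} give
\[
\Ent(e^F)\le\tfrac12\,\E\big[e^F\big(m^{-1}\|\nabla_xF\|^2+\|\nabla_zF\|^2\big)\big]
\]
for functions $F(X,Z)$. It thus suffices to check that $(1-th)^2+m\tau_t\le\ell_t$ for $h\in[m,L]$. This rearranges to $t(h^2-mL)\le2(h-m)$, which holds since $h^2-mL\le L(h-m)$ and $tL\le2$.
\end{proof}

\begin{lemma}\label{l:cov}
Let $\sigma$ be bounded, and let $p^*$ be an invariant distribution of \eqref{e:sde} with finite variance. Every exact noise satisfies
\[
\E\,T_\eta(X)T_\eta(X)^T=\E\sigma_X^2-\frac\delta2\,\E\,\nabla U(X)\nabla U(X)^T .
\]
In particular, the right side must be positive semidefinite. When $\sigma=I$, it equals $I-\frac\delta2\bar H$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:cov}]
Exactness and the zero-mean property give
\[
\E XX^T=\E\,G(X)G(X)^T+2\delta\,\E\,T_\eta(X)T_\eta(X)^T .
\]
It\^o's formula for the stationary diffusion gives $\E[X\nabla U(X)^T+\nabla U(X)X^T]=2\E\sigma_X^2$. Expanding $G$ proves the identity. When $\sigma=I$, \eqref{e:ibp} gives $\E\,\nabla U(X)\nabla U(X)^T=\bar H$.
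\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:general}]
Define $Y_t$ as in \eqref{e:Y}, but with
\[
\tau_t:=2\alpha t\Big(1-\frac{Lt}2-\frac{\beta L^2t^2}{12\alpha}\Big).
\]
This is positive on $(0,\delta)$ and nonnegative at $\delta$. Using \eqref{e:db} in place of \eqref{e:ibp}, the computation \eqref{e:fp} gives $\frac d{dt}\E f(Y_t)=-\E\lin{\nabla^2f(Y_t),C_t}$, where
\[
C_t:=\sigma_X^2-\tfrac t2\big(H\sigma_X^2+\sigma_X^2H\big)-\tfrac12\tau_t'I .
\]
Write $\sigma_X^2=\alpha I+P$ with $0\preceq P\preceq\beta I$. Then
\[
C_t=\alpha t\,(LI-H)+\big(I-\tfrac t2H\big)P\big(I-\tfrac t2H\big)+\tfrac{t^2}4\big(\beta L^2I-HPH\big),
\]
and each term is bounded and positive semidefinite. As in Lemma~\ref{l:mart}, the superposition principle with $a_s(y)=\E[C_{\delta-s}\mid Y_{\delta-s}=y]$ gives a martingale from the distribution of $Y_\delta$ to $p^*$. To take a step from $x$, move to $G(x)+\sqrt{\tau_\delta}\,Z$ and then run this martingale. The step has mean $G(x)$ and preserves $p^*$. On the null set where the conditioning is undefined, take the noise to be zero.
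\end{proof}

\section{Conclusion and Future Directions}

A chain that follows the gradient on average need not be biased. With a suitable noise, it preserves $e^{-U}$ over the whole stability range of gradient descent, and for strongly convex $U$ it converges at the same rate. In that setting, a bias of order $\delta$ becomes unavoidable for non-quadratic $U$ if the noise must be the same at every point. We leave three questions open.
\begin{enumerate}
\item Can the factor in \eqref{e:kl} be improved to $\rho^2$ for all $\delta<2/L$? Can an exact chain contract $W_2$ at a rate that does not depend on $d$?
\item Can the exact chain be made reversible? This would give an exchangeable pair with $\E[X'-X\mid X]=-\delta\nabla U(X)$ and no remainder term.
\item Does Theorem~\ref{t:general} extend, for small $\delta$, to uniformly elliptic diffusions that are not reversible?
\end{enumerate}

\appendix
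\section{Auxiliary Lemma for Homogeneous Noise}\label{s:aux}

For a finite measure $\nu$ on $\R$, write $\hat\nu(s)=\int e^{isy}\,\nu(dy)$.

\begin{lemma}\label{l:fourier}
Let $\Lambda$ be analytic in a complex neighborhood of $\R$. Suppose there are finite positive measures $\nu_n$ on $\R$ and polynomials $P_n$ of degree at most five such that $\hat\nu_n(s)-P_n(s)\to\Lambda(is)$ for all real $s$ near $0$. Then $\Lambda^{(6)}\ge0$ on $\R$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:fourier}]
We use the following fact twice. Suppose that the Fourier transforms of finite positive measures converge, on an interval around $0$, to a function continuous at $0$. Then the limit agrees on that interval with the Fourier transform of a finite positive measure. Indeed, the masses are bounded, and the inequality
\[
\nu(|y|>2/a)\le\frac1a\int_{-a}^a\big(\hat\nu(0)-\operatorname{Re}\hat\nu(s)\big)\,ds
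\]
gives tightness, so a subsequence converges weakly.

Let $D_hf(s):=h^{-2}\big(2f(s)-f(s+h)-f(s-h)\big)$. The operator $D_h^3$ annihilates $P_n$. Moreover, $D_h^3\hat\nu_n$ is the Fourier transform of the positive measure $h^{-6}(2-2\cos hy)^3\,\nu_n(dy)$. Letting $n\to\infty$, we find that for all small $h$, the function $D_h^3[\Lambda(i\,\cdot)]$ agrees with such a Fourier transform on a fixed interval around $0$. As $h\to0$, it converges to $-\partial_s^6[\Lambda(is)]=\Lambda^{(6)}(is)$. Hence there is a finite positive measure $\nu$ with $\Lambda^{(6)}(is)=\hat\nu(s)$ near $0$.

We now use \cite[Theorem 7.1.1]{Luk}. If $\hat\nu$ agrees near $0$ with an analytic function, then $\int e^{uy}\nu(dy)$ is finite on an open interval around $0$, and any finite endpoint of the maximal such interval is a singular point of $z\mapsto\int e^{zy}\nu(dy)$. Here $\Lambda^{(6)}$ continues this function analytically along the whole real axis, so there is no finite endpoint. Therefore $\Lambda^{(6)}(u)=\int e^{uy}\nu(dy)\ge0$ for all $u\in\R$.
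\end{proof}

\end{document}
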